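# Capacity Regions Attained by Coset Codes for Two Classes of Multiple Access Channels with States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested coset codes achieve the sum rate $\min_j H(V_j|S_j)-H(V_1\oplus V_2|Y)$ over a multiple access channel with states distributed at the transmitters. When the auxiliaries are non-uniform, the bins of these codes are larger than covering requires. We ask whether other codes can recover the excess, and prove that they cannot in two settings.

In the first, the states are independent and the output is a noiseless finite field sum of two terms, each determined by one user's input and state. Suppose that, for each user, every state leaves exactly one cost-free value of this term, and that these values exhaust the field. Then coset codes achieve the capacity region at all sufficiently small costs that give the users equal single-user capacities. For $Y=(X_1\vee S_1)\oplus(X_2\vee S_2)$ with uniform states and equal Hamming costs $\tau\le 1/12$, the capacity region is $R_1+R_2\le h_b(2\tau)/2$.

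In the second, the channel is any binary channel sufficiently close to the doubly dirty channel with noise level $\delta$. It may be non-additive and have correlated states. Coset codes achieve its capacity region under a total cost constraint $2\tau$, provided $\tau<1/2$ and $h_b(\delta)<-\log(1-\tau)$.

## I. Introduction

Algebraic codes outperform independent random codes in many multi-terminal problems. Proofs that they are optimal are much rarer, and usually depend on symmetry. This is so in the source coding problem of Körner and Marton [2]. It is also so for the multiple access channel with state information distributed at the transmitters (MAC-DSTx). There, Philosof and Zamir [3] proved that linear codes achieve the capacity of the binary doubly dirty channel (BDD-MAC) $Y=X_1\oplus S_1\oplus X_2\oplus S_2$ with independent *uniform* states.

Padakandla and Pradhan [1] removed the symmetry from the direct part. Using nested coset codes, they showed that the sum rate

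$$\min\{H(V_1|S_1),H(V_2|S_2)\}-H(V_1\oplus V_2|Y)\tag{1}$$

is achievable over any discrete MAC-DSTx, with non-uniform auxiliaries $V_j$ in a field of size $q$. Their first two examples are the channel $Y=(X_1\vee S_1)\oplus(X_2\vee S_2)$ and a random perturbation of the BDD-MAC. They also noted a price of linearity. Their bins have rate $\log q-H(V|S)$, whereas an unstructured bin needs only rate $I(V;S)$.

With one transmitter this excess is harmless, but with two it leaves a gap. Consider identical users and $Y=V_1\oplus V_2$. If there were bins of rate $I(V_1;S_1)$ whose sum was no larger than a single bin, one could hope for the sum rate

$$H(Y)-I(V_1;S_1)=H(V_1|S_1)+\big[H(V_1\oplus V_2)-H(V_1)\big].\tag{2}$$

The converse in [3] does not exclude this rate, since it uses only that the sum of two bins is at least as large as either. The bracket vanishes for uniform auxiliaries, and is positive for non-uniform ones of full support. Can some code, structured or not, gain even part of it? Or is (1) the exact capacity of channels that lack the symmetry of the BDD-MAC?

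We prove matching converses for (1) in three stages.

The first stage (Section IV) treats channels $Y=g_1(X_1,S_1)\oplus g_2(X_2,S_2)$ with independent states, over any finite field. We give a single-letter condition under which the sum capacity is at most the average of the two single-user capacities. When these are equal, coset codes are optimal. Under the assumption on cost-free values stated in the abstract, the condition holds at all small costs, however non-uniform the states are. This settles the first example of [1] for equal costs $\tau\le1/12$, and the BDD-MAC with biased states for small equal costs. The latter channel also shows that neither the balance nor the smallness of the costs can be dropped.

The second stage (Section V) admits noise, non-additivity and correlated states, but only near a noisy BDD-MAC. We show that tangent planes of a weighted form of (1) are outer bounds.

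The third stage (Section VI) turns these bounds into capacity results, for the range of noise and cost given in the abstract. Under a total cost constraint, (1) is optimal on a full neighborhood in the space of binary channels. Under equal individual constraints and positive noise, it is optimal for a random perturbation of the transition probabilities, with probability tending to one as the perturbation shrinks. We do not compute the size of these neighborhoods.

The follow-up papers [5], [6] concern inner bounds. Converses are available when only one encoder is informed [7], [8], [10], and for Gaussian channels with strong interference [9]. In source coding, Nair and Wang [11] proved linear codes optimal for certain weighted sum rates of asymmetric sources. We know of no earlier converse that meets (1) where the bracket in (2) is positive, or on an open set of channels around the BDD-MAC.

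Several of our tools are borrowed. We compare observations by the telescoping identity behind the converse of Gelfand and Pinsker [4], [13], in the manner of the less noisy and more capable orderings [14]. Our intermediate observations are auxiliary receivers in the sense of Gohari and Nair [12]. Comparisons between noise and random subsets of coordinates appear in [15], [16]. Splitting a uniform component off a pmf is Doeblin's classical device. The step specific to this problem is to let one user's non-uniformity select a random set of coordinates, and to charge what is revealed there to the *other* user's covering inefficiency.

## II. Preliminaries: Notation and Comparison of Observations

### A. Notation

All alphabets are finite and logarithms are natural. We write $h_b$ for binary entropy, $*$ for binary convolution, $\oplus$ for addition in the field $\mathcal F_q$, and $\|\cdot\|$ for the $\ell_1$ norm. An erasure is denoted by $\star$. Let

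$$\triangle(r):=\{(R_1,R_2)\in[0,\infty)^2:R_1+R_2\le r\}.$$

We often use

$$\tfrac12\|P-Q\|^2\le D(P\|Q)\le\sum_t\frac{(P(t)-Q(t))^2}{Q(t)}.\tag{3}$$

### B. Comparison of observations

Fix a reference pmf $Q$ for a random variable $T$. An *observation* $F$ is the output of a channel with input $T$. For a pmf $P\ll Q$ of $T$, and a specified function $Z$ of $T$, define

$$D_F(P):=D(P_F\|Q_F),\qquad \Lambda_F(P):=H_P(F)+\mathbb E_P\log Q(F|Z).$$

Now let $T^n$ have any law that is absolutely continuous with respect to $Q^n$, and apply the channel independently to each letter. Define

$$D_F^n:=D(P_{F^n}\|Q_F^n),\qquad \Lambda_F^n:=H(F^n)+\sum_{i=1}^n\mathbb E\log Q(F_i|Z_i).$$

In the next two lemmas, the reference pmf and the channels may vary with $i$.

**Lemma 1.** Let $F,F'$ be observations generated independently given $T^n$, and let $U_i:=(F_1,\dots,F_{i-1},F'_{i+1},\dots,F'_n)$. Then

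$$\Lambda^n_F-\Lambda^n_{F'}=\sum_i\mathbb E\big[(\Lambda_F-\Lambda_{F'})(P_{T_i|U_i})\big].$$

The same holds with $D$ in place of $\Lambda$.

*Proof.* The sum $\sum_i[H(F_i,U_i)-H(F'_i,U_i)]$ telescopes, so

$$H(F^n)-H(F'^n)=\sum_i[H(F_i|U_i)-H(F'_i|U_i)].$$

Moreover, $U_i-T_i-(F_i,F_i')$ is a Markov chain. All remaining terms are linear in the law of $T_i$. ∎

Let $\mathcal E\subseteq\{1,\dots,n\}$ contain each index independently with probability $\gamma$. The *leakage* of $T^n$ at level $\gamma$ is

$$L_T(\gamma):=\mathbb E\,D(P_{T_{\mathcal E}}\|Q^{\mathcal E}).$$

It equals $D^n_{\tilde T}$, where $\tilde T=T$ with probability $\gamma$ and $\tilde T=\star$ otherwise. Note that $D_{\tilde T}(P)=\gamma D(P\|Q)$.

**Lemma 2.**

(a) Suppose the law of a random set $\mathcal A$ is a mixture of product laws whose inclusion probabilities are at most $\gamma$. Then $\mathbb E\,D(P_{T_{\mathcal A}}\|Q^{\mathcal A})\le L_T(\gamma)$.

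(b) $L_T(\gamma)\ge\gamma\sum_iD(P_{T_i}\|Q)$.

*Proof.* For (a), couple the sets so that $\mathcal A\subseteq\mathcal E$ and use data processing. For (b), divergence from a product law is at least the sum of the marginal divergences. ∎

## III. MAC-DSTx: Definitions and Known Achievable Rate Regions

A MAC-DSTx consists of a state pmf $W_{S_1S_2}$, transition probabilities $W(y|x_1,x_2,s_1,s_2)$ and costs $\kappa_j(x_j,s_j)\ge0$. The states are i.i.d. over time and the channel is memoryless. Encoder $j$ maps its message and the whole sequence $S_j^n$ to $X_j^n$. The messages are independent and uniform, and the decoder sees only $Y^n$.

For $\boldsymbol\tau=(\tau_1,\tau_2)$, the capacity region $\mathbb C(\boldsymbol\tau)$ is the closure of the set of rate pairs achievable with vanishing average error and expected per-letter costs at most $\tau_j+o(1)$.

A *test channel* consists of kernels $Q_j(v_j|s_j)$ and maps $x_j=f_j(v_j,s_j)$. It induces the joint pmf $Q=W_{S_1S_2}Q_1Q_2W$. Let $\beta_f(\boldsymbol\tau)$ be the closure of the union of the triangles $\triangle(r)$, where $r$ ranges over the values of (1) for test channels over a finite field that meet the cost constraints.

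**Theorem 1** ([1, Theorems 3 and 4]).

(a) $\beta_f(\boldsymbol\tau)\subseteq\mathbb C(\boldsymbol\tau)$.

(b) For any test channel that meets the cost constraints, $\mathbb C(\boldsymbol\tau)$ contains all non-negative pairs satisfying

$$R_1\le I(V_1;YV_2)-I(V_1;S_1),\qquad R_2\le I(V_2;YV_1)-I(V_2;S_2),$$

$$R_1+R_2\le I(V_1V_2;Y)+I(V_1;V_2)-I(V_1;S_1)-I(V_2;S_2).$$

Our converses treat one message pair at a time. A *strategy* is a pair of maps $s_j^n\mapsto x_j^n$. We write $P$ for the law it induces and $\bar\tau_j$ for its expected per-letter costs.

**Lemma 3.** Let $\nu_1,\nu_2\ge0$. Suppose every strategy of every length satisfies

$$\tfrac1nD(P_{Y^n}\|Q_Y^n)\le r+\sum_j\nu_j(\bar\tau_j-\tau_j).$$

Then $\mathbb C(\boldsymbol\tau')\subseteq\triangle\big(r+\sum_j\nu_j(\tau_j'-\tau_j)\big)$ for every $\boldsymbol\tau'$.

*Proof.* Each message pair $m$ determines a strategy. The mutual information between the messages and $Y^n$ is at most the average over $m$ of $D(P_{Y^n|m}\|Q_Y^n)$. Apply Fano's inequality. ∎

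## IV. Stage I: Capacity of Separable Channels

### A. A single-letter condition for optimality

**Definition 1.** A MAC-DSTx is *separable* if $S_1$ and $S_2$ are independent and

$$Y=V_1\oplus V_2,\qquad V_j=g_j(X_j,S_j)\in\mathcal F_q.$$

We assume that every state has positive probability, and that for each $j$ the map $g_j(\cdot,s)$ is non-constant for some $s$.

Let $\tilde\kappa_j(v,s)$ be the least cost of an input $x$ with $g_j(x,s)=v$, or $\infty$ if there is none. The *single-user capacity* is

$$C_j(\tau_j):=\max\{H(V_j|S_j):\mathbb E\,\tilde\kappa_j(V_j,S_j)\le\tau_j\}.$$

For $\mu_j>0$, consider the Gibbs kernel $Q_j(v|s)\propto e^{-\mu_j\tilde\kappa_j(v,s)}$, and let $\tau_j$ be its cost. It attains $C_j(\tau_j)$. Since $-\log Q_j(v|s)$ is $\mu_j\tilde\kappa_j(v,s)$ plus a function of $s$, every strategy satisfies

$$\frac1n\sum_i\mathbb E\log\frac1{Q_j(V_{ji}|S_{ji})}\le C_j(\tau_j)+\mu_j(\bar\tau_j-\tau_j).\tag{4}$$

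**Definition 2.** The *skew* of $Q_j$ is

$$\gamma_j:=1-\frac{\min_vQ_{V_j}(v)}{\max_vQ_{V_j}(v)}.$$

A pmf $Q_{SV}$ *tolerates skew* $\gamma$ if, for all $P_{SV}\ll Q_{SV}$,

$$\gamma D(P_V\|Q_V)\le D(P_S\|Q_S)+D(P_{S|V}\|Q_{S|V}|P_V).\tag{5}$$

**Theorem 2.** Consider a separable channel and Gibbs kernels of costs $\tau_1,\tau_2$ for which $Q_{V_1}$ and $Q_{V_2}$ have full support. Suppose $Q_{S_1V_1}$ tolerates skew $\gamma_2$ and $Q_{S_2V_2}$ tolerates skew $\gamma_1$. Then

$$\mathbb C(\boldsymbol\tau)\subseteq\triangle\Big(\frac{C_1(\tau_1)+C_2(\tau_2)}2\Big).\tag{6}$$

If also $C_1(\tau_1)=C_2(\tau_2)$, then $\mathbb C(\boldsymbol\tau)=\beta_f(\boldsymbol\tau)=\triangle(C_1(\tau_1))$.

The proof views a non-uniform sequence as one that is uniform outside a random set of times. A genie reveals both users' symbols on that set. Outside it, the argument for uniform auxiliaries applies. On it, we pay the leakage of the other user. That user can have positive leakage only by covering its state inefficiently, which loses at least as much rate.

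*Proof.* Fix a strategy. The sequences $V_1^n$ and $V_2^n$ are independent.

*Step 1: the genie.* Given $V_1=v$, let $A$ be Bernoulli with parameter

$$a(v):=1-\frac{\min_{v'}Q_{V_1}(v')}{Q_{V_1}(v)}\le\gamma_1.$$

If $A=1$, set $B=V_1$ and $G=(V_1,V_2)$. Otherwise set $B=G=\star$. Under $Q$, both $V_1$ and $Y$ are uniform given $A=0$. Generate these observations letter by letter under $P$, and let $\mathcal A=\{i:A_i=1\}$. Data processing and the chain rule give

$$D_Y^n\le D_G^n+\mathbb E|\mathcal A^c|\log q-H(Y^n|G^n).$$

The channel from $V_1$ to $B$ is the same under $P$ and $Q$, so

$$D_{V_1}^n=D_B^n+\mathbb E|\mathcal A^c|\log q-H(V_1^n|B^n).$$

By independence of the users, $H(Y^n|G^n)\ge H(Y^n|B^n,V_2^n)=H(V_1^n|B^n)$. Independence and Lemma 2(a) also give

$$D_G^n=D_B^n+\mathbb E\,D(P_{V_{2,\mathcal A}}\|Q_{V_2}^{\mathcal A})\le D_B^n+L_{V_2}(\gamma_1).$$

Combining these relations,

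$$D_Y^n\le D^n_{V_1}+L_{V_2}(\gamma_1).\tag{7}$$

*Step 2: the leakage.* Drop the user index, and suppose $Q_{SV}$ tolerates skew $\gamma$. The states are i.i.d., so $D_S^n=0$. Let $\tilde V$ be the erased version of $V$ at level $\gamma$, and let $U_i=(\tilde V^{i-1},S_{i+1}^n)$. By Lemma 1 and (5),

$$\begin{aligned}
L_V(\gamma)&=\sum_i\mathbb E\big[\gamma D(P_{V_i|U_i}\|Q_V)-D(P_{S_i|U_i}\|Q_S)\big]\\
&\le\sum_i\Big[\mathbb E\log\frac1{Q(S_i|V_i)}-H(S_i|V_i,U_i)\Big].
\end{aligned}$$

Since $\tilde V^{i-1}$ is generated from $V^n$, we have $H(S_i|V_i,U_i)\ge H(S_i|V^n,S^n_{i+1})$. These terms sum to $H(S^n|V^n)$. Hence $L_V(\gamma)\le D(P_{S^n|V^n}\|Q_{S|V}^n|P_{V^n})$, and

$$D_V^n+L_V(\gamma)\le D(P_{S^nV^n}\|Q^n_{SV})=\sum_i\mathbb E\log\frac1{Q(V_i|S_i)}.\tag{8}$$

The equality holds because $V^n$ is a function of $S^n$.

*Step 3: averaging.* Add (7) to the same inequality with the users exchanged:

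$$2D_Y^n\le\big[D^n_{V_1}+L_{V_1}(\gamma_2)\big]+\big[D^n_{V_2}+L_{V_2}(\gamma_1)\big].$$

Now (8), (4) and Lemma 3 prove (6). Since $H(V_1\oplus V_2|Y)=0$, Theorem 1(a) gives $\triangle(\min_jC_j(\tau_j))\subseteq\beta_f(\boldsymbol\tau)\subseteq\mathbb C(\boldsymbol\tau)$. ∎

### B. Capacity at low costs

**Theorem 3.** Consider a separable channel such that, for $j=1,2$:

1. for every state $s$, exactly one value $\hat v_j(s)$ satisfies $\tilde\kappa_j(\hat v_j(s),s)=0$;
2. the map $\hat v_j$ is onto $\mathcal F_q$.

Then there is $\tau_0>0$ such that (6) holds for all $\tau_1,\tau_2\in(0,\tau_0]$. For every such pair with $C_1(\tau_1)=C_2(\tau_2)$,

$$\mathbb C(\boldsymbol\tau)=\beta_f(\boldsymbol\tau)=\triangle(C_1(\tau_1)).$$

*Proof.* As $\mu_j\to\infty$, the cost of the Gibbs kernel decreases continuously and strictly to zero. The pmf $Q_{V_j}$ tends to the law of $\hat v_j(S_j)$, which has full support. Thus both skews are eventually below a fixed $\gamma<1$. Appendix A shows that $Q_{S_jV_j}$ tolerates any fixed $\gamma<1$ once $\mu_j$ is large. Theorem 2 applies. ∎

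### C. Examples

To verify (5), put $R_S:=\sum_vP_V(v)Q_{S|V=v}$. By data processing, the right side of (5) is at least

$$D(P_S\|Q_S)+D(P_S\|R_S)\ \ge\ -2\log\sum_s\sqrt{Q_S(s)R_S(s)}\ \ge\ \tfrac14\|Q_S-R_S\|^2.\tag{9}$$

The first inequality is the log-sum inequality. The second is the standard comparison of the Bhattacharyya coefficient with total variation.

Both examples below have binary alphabets, independent states and Hamming costs $\kappa_j(x,s)=x$.

**Example 1.** Let $Y=(X_1\vee S_1)\oplus(X_2\vee S_2)$ with uniform states, as in [1, Example 1]. The Gibbs kernel of cost $\tau<1/4$ has $Q_j(1|0)=2\tau$ and $Q_j(1|1)=1$. Appendix B shows that it tolerates its own skew when $\tau\le1/12$. Therefore

$$\mathbb C(\tau,\tau)=\triangle\big(\tfrac12h_b(2\tau)\big),\qquad 0<\tau\le\tfrac1{12}.$$

Here $Q_{V_j}(1)=\frac12+\tau$, so the bracket in (2) is positive. No code gains any part of it.

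**Example 2.** Let $Y=X_1\oplus S_1\oplus X_2\oplus S_2$ with Bernoulli($p$) states, where $0<p<1$. For $0<\tau<1/2$ we have $C_j(\tau)=h_b(\tau)$. By Theorem 3, for every such $p$ and all sufficiently small $\tau$,

$$\mathbb C(\tau,\tau)=\triangle(h_b(\tau)).\tag{10}$$

We can also give an explicit range. Put $b=|1-2p|$, $w=1-2\tau$ and $x=P_V(1)-Q_V(1)$. The skew is $2bw/(1+bw)$, and

$$D(P_V\|Q_V)\le\frac{4x^2}{1-b^2w^2},\qquad \tfrac12\|Q_S-R_S\|=\frac{w(1-b^2)}{1-b^2w^2}\,|x|.$$

By (9), condition (5) holds if $8b(1-bw)\le w(1-b^2)^2$. This follows from $8b\le w$, since then $(1-b^2)^2\ge1-2b^2\ge1-bw$. Hence (10) holds whenever

$$|1-2p|\le\frac{1-2\tau}8.$$

**Remark 1.** Example 2 with $p\ne1/2$ shows that both restrictions on the costs in Theorem 3 are needed. Let $0<\tau_1\le\tau_2\le1/2$. Revealing the states and $X_2^n$ to the decoder gives $R_1\le h_b(\tau_1)$. Since $\beta_f$ is a triangle, $\beta_f(\boldsymbol\tau)=\triangle(h_b(\tau_1))$. In both constructions below, $X_j=V_j\oplus S_j$.

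*Unequal costs.* In Theorem 1(b), use the Gibbs kernel for user 1, and let $V_2$ be uniform and independent of $S_2$. This achieves the sum rate $h_b(\tau_1)+\log2-h_b(p*\tau_1)>h_b(\tau_1)$ at costs $(\tau_1,1/2)$. Time sharing with coset codes at costs $(\tau_1,\tau_1)$ then beats $\beta_f(\boldsymbol\tau)$ whenever $\tau_2>\tau_1$. So at small positive costs, $\beta_f$ is the capacity region of this channel *if and only if* $\tau_1=\tau_2$.

*Large equal costs.* Suppose $0<w<b^2$. Let $V_j$ be independent of $S_j$, with $\mathbb E(-1)^{V_j}=w/(1-2p)$. Each user has cost $\tau$, and Theorem 1(b) gives the sum rate $h_b\big((1-w^2/b^2)/2\big)>h_b(\tau)$.

## V. Stage II: An Outer Bound with Noise, Non-additivity and Correlated States

From now on all inputs, states and outputs are binary. Fix $\delta\in[0,1/2)$ and $\tau\in(0,1/2)$ with

$$h_b(\delta)<-\log(1-\tau).\tag{11}$$

For $\delta=0$ this allows every $\tau$. In general, it says that $\tau$ lies beyond the point where a line through the origin is tangent to $h_b(\cdot)-h_b(\delta)$.

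The *base channel* $\mathsf W^0$ has independent uniform states, Hamming costs, and output

$$Y=X_1\oplus S_1\oplus X_2\oplus S_2\oplus N,\qquad N\sim\mathrm{Bernoulli}(\delta).$$

For an arbitrary binary channel $\mathsf W$, set

$$V_j=X_j\oplus S_j,\qquad T_j=(S_j,V_j),\qquad T=(T_1,T_2),\qquad Z=V_1\oplus V_2,$$

and write the transition probabilities as $W(y|t)$. A test channel is specified by the four numbers $\pi_{js}=Q(X_j=1|S_j=s)$. Let $\tau_j(\pi)$ be its costs, which are affine in $\pi$, and let $\pi^0=(\tau,\tau,\tau,\tau)$. Let $\Gamma(\pi)$ be the value of (1). For weights with $\lambda_1+\lambda_2=1$, define

$$\Gamma_\lambda(\pi):=\lambda_1H(V_1|S_1)+\lambda_2H(V_2|S_2)-H(Z|Y).$$

To a strategy we associate $\bar\pi_{js}:=\frac1n\sum_iP(X_{ji}=1|S_{ji}=s)$. Its costs are then $\bar\tau_j=\tau_j(\bar\pi)$.

**Theorem 4.** Assume (11) and let $\lambda_0\in(0,1/2]$. There is $\epsilon>0$ with the following property. Suppose the state pmf, the transition probabilities and $\pi$ are entrywise within $\epsilon$ of those of $\mathsf W^0$ and $\pi^0$, and that $\lambda_1,\lambda_2\ge\lambda_0$. Then every strategy of every length satisfies

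$$\tfrac1nD(P_{Y^n}\|Q_Y^n)\le\Gamma_\lambda(\pi)+\nabla\Gamma_\lambda(\pi)\cdot(\bar\pi-\pi).\tag{12}$$

Simply giving the genie of Stage I to the decoder would lose rate, because the genie would help against the noise. We instead replace $Y$ by a noisier, exactly additive output together with a weak genie. In the functional $\Lambda$, the added noise outweighs the genie. The genie in turn outweighs the non-additive part of the channel.

*Proof.* Fix $\delta<\delta_1<\delta_2<1/2$ with $h_b(\delta_2)<-\log(1-\tau)$. We choose small positive numbers $\zeta$, $\eta$ and $\epsilon$, in that order.

*Step 1: separating the users.* We use a common variable as in [17]. Let $\rho=\mathrm{Cov}(S_1,S_2)$ and let $K$ be uniform on $\{\pm1\}$. Given $K$, let $S_1$ and $S_2$ be independent with means

$$\mathbb ES_1+K\sqrt{|\rho|}\qquad\text{and}\qquad \mathbb ES_2+K\,\mathrm{sgn}(\rho)\sqrt{|\rho|}.$$

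This reproduces $W_{S_1S_2}$. Through the reverse channel from $(S_1,S_2)$ to $K$, we regard $K$ as an observation of $T$.

Under $Q$, the variables $T_1,T_2$ are independent given $K$. Under any strategy, $T_1^n,T_2^n$ are independent given $K^n=k^n$, and $S_j^n$ then has law $\prod_iQ_{S_j|K=k_i}$. As $\epsilon\to0$, each $Q_{T_j|K=k}$ tends to the law $Q^0$ of two uniform bits that differ with probability $\tau$.

*Step 2: the observations.* Given $K=k$ and $V_1=v$, let $A$ be Bernoulli with parameter

$$a_k(v):=1-(1-\eta)\frac{\min_{v'}Q(V_1=v'|k)}{Q(V_1=v|k)}.$$

For small $\epsilon$ this lies in $[\eta,2\eta]$. Let $O$ and $O'$ be $V_1$ plus independent Bernoulli noises with parameters $\delta_1$ and $\delta_2$. Let $A'$ be an independent Bernoulli($\zeta$) variable. Define:

- $B=S_1$ and $G=(K,S_1,T_2)$ if $A=1$; otherwise $B=\star$ and $G=(K,\star)$.
- $B'=S_1$ and $F''=(O',S_1)$ if $A'=1$; otherwise $B'=F''=\star$.
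- $J=(O\oplus V_2,G)$, $F=(O,B)$ and $F'=(O',B')$.

We have the pointwise identity

$$Q(Z|G)=Q(V_1|K,B).\tag{13}$$

If $A=0$, both sides equal $1/2$. If $A=1$, then $G$ contains $V_2$, and the identity follows from conditional independence given $K$.

Appendix C proves the following single-letter comparisons.

**Lemma 4.** There are $c_1>0$ and arbitrarily small choices of $\zeta,\eta$ such that the following hold for all sufficiently small $\epsilon$.

(a) With reference $Q_T$ and function $Z$, we have $\Lambda_Y(P)\ge\Lambda_J(P)$ for every pmf $P$ of $T$.

(b) Fix $k$, and take the reference $Q_{T_1|K=k}$ and the function $V_1$. For every pmf $P$ of $T_1$, with $\xi(P):=\|P-P_{V_1}Q_{S_1|V_1,K=k}\|^2$,

$$\Lambda_F(P)\ge\Lambda_{F'}(P)\ge\Lambda_{S_1}(P)+c_1\xi(P),\tag{14}$$

$$2\eta\,D(P\|Q_{T_1|K=k})\le D_{F''}(P)\le D_{S_1}(P)+\tfrac12\lambda_0c_1\xi(P).\tag{15}$$

*Step 3: the leakage.* Condition on $K^n=k^n$ and use the references $Q_{T_1|K=k_i}$. Let $U_i=(F'^{\,i-1},S_{1,i+1}^n)$ and $U_i''=(F''^{\,i-1},S_{1,i+1}^n)$. Applying Lemma 1 to each inequality in (14) gives

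$$\Lambda^n_F-\Lambda^n_{S_1}\ge c_1\sum_i\mathbb E\,\xi(P_{T_{1i}|U_i}).$$

Doing the same with (15), and using $D^n_{S_1}=0$, gives

$$L_{T_1}(2\eta)\le D^n_{F''}\le\tfrac12\lambda_0c_1\sum_i\mathbb E\,\xi(P_{T_{1i}|U_i''}).$$

The function $\xi$ is convex and $U_i''$ is a function of $U_i$. So the second sum is at most the first.

Let $\Sigma_1$ and $L_1$ be the averages over $K^n$ of $\Lambda^n_F-\Lambda^n_{S_1}$ and of $L_{T_1}(2\eta)$. Define $\Sigma_2$ and $L_2$ by exchanging the users. We have shown that

$$\lambda_0\Sigma_j\ge2L_j\ge0,\qquad j=1,2.\tag{16}$$

Since $H(S_1^n|K^n)=-\sum_i\mathbb E\log Q(S_{1i}|K_i)$, we may also write

$$\Sigma_1=H(F^n|K^n)+\sum_i\mathbb E\log\frac{Q(V_{1i},F_i|K_i)}{Q_1(V_{1i}|S_{1i})}.\tag{17}$$

*Step 4: replacing the receiver.* Return to the reference $Q_T$ and the function $Z$. Lemmas 1 and 4(a) give

$$\Lambda_Y^n\ge\Lambda_J^n=\Lambda^n_G+H(O^n\oplus V_2^n|G^n)-nh_b(\delta_1).$$

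By Bayes' rule, $D_Y^n+\Lambda_Y^n=\sum_i\mathbb E\log[Q(Z_i|Y_i)/Q(Z_i)]$, and likewise for $G$. Hence

$$D_Y^n-\sum_i\mathbb E\log Q(Z_i|Y_i)\le D_G^n-\sum_i\mathbb E\log Q(Z_i|G_i)-H(O^n\oplus V_2^n|G^n)+nh_b(\delta_1).\tag{18}$$

As in Stage I, conditional independence and Lemma 2(a) give

$$H(O^n\oplus V_2^n|G^n)\ge H(O^n|K^n,B^n),$$

$$D_G^n\le-H(B^n|K^n)-\sum_i\mathbb E\log Q(B_i|K_i)+L_2.$$

Substitute these bounds and (13) into (18), and use $\mathbb E\log Q(O_i|V_{1i})=-h_b(\delta_1)$. The right side of (18) is then at most

$$L_2-H(F^n|K^n)-\sum_i\mathbb E\log Q(V_{1i},F_i|K_i).$$

By (17), we obtain

$$D_Y^n\le\sum_i\mathbb E\log\frac{Q(Z_i|Y_i)}{Q_1(V_{1i}|S_{1i})}+L_2-\Sigma_1.$$

Average this inequality and its counterpart for user 2, with weights $\lambda_1,\lambda_2$. By (16),

$$D_Y^n\le\sum_i\mathbb E\,\imath(T_i)-L_1-L_2,\tag{19}$$

where $T_i=(T_{1i},T_{2i})$ denotes the letter at time $i$, and

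$$\imath(t):=\omega(t)-\sum_j\lambda_j\log Q_j(v_j|s_j),\qquad \omega(t):=\sum_yW(y|t)\log Q(z|y).$$

*Step 5: linearization.* We have $\Gamma_\lambda(\pi)=\sum_tQ_T(t)\,\imath(t)$. The gradient of a conditional log-probability has mean zero, so

$$\nabla\Gamma_\lambda(\pi)=\sum_t\imath(t)\,\nabla Q_T(t).\tag{20}$$

As $\epsilon\to0$, $\omega$ tends uniformly to $-h_b(\delta)$. For $\delta>0$ this is continuity. For $\delta=0$, use $Q(z|y)\ge Q_T(t)W(y|t)$ in the term with $y\ne z$. We may therefore assume $|\omega+h_b(\delta)|\le2\eta$.

Given $K^n$, the law of $T_i$ is a product. Write it as

$$(Q_{T_1|K_i}+u_1)\times(Q_{T_2|K_i}+u_2),$$

where $u_1,u_2$ have total mass zero, and expand $\mathbb E\,\imath(T_i)$ into four terms.

The term containing neither $u_j$ averages to $\Gamma_\lambda(\pi)$.

Since $K_i-S_{1i}-V_{1i}$ is a Markov chain, the signed measure $u_1\times Q_{T_2|K_i}$ averages to

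$$W_{S_1S_2}(s_1,s_2)\,\big(P_{V_{1i}|S_{1i}}-Q_1\big)(v_1|s_1)\,Q_2(v_2|s_2).$$

The same holds with the users exchanged. By (20), these two terms, summed over $i$, give $n\nabla\Gamma_\lambda(\pi)\cdot(\bar\pi-\pi)$.

Finally, $u_1\times u_2$ annihilates functions of $t_1$ alone or $t_2$ alone. By (3), its contribution is at most

$$2\eta\|u_1\|\|u_2\|\le2\eta\sum_jD(P_{T_{ji}|K^n}\|Q_{T_j|K_i}).$$

After summing over $i$ and averaging over $K^n$, this is at most $L_1+L_2$, by Lemma 2(b). So (19) implies (12). ∎

## VI. Stage III: Capacity in a Neighborhood of the BDD-MAC

We first record that $\pi^0$ is a strict local maximizer for the base channel. Let $\Gamma^0$ be the function $\Gamma$ of $\mathsf W^0$, and let $|\cdot|$ be the Euclidean norm. Put

$$\mathcal B=\{\pi:|\pi-\pi^0|\le\tau/2\},\qquad \mu=\log\frac{1-\tau}\tau,\qquad b_j=\pi_{j1}-\pi_{j0}.$$

Suppose $\pi\in\mathcal B$ and the mean of its entries is at most $\tau$. Since $h_b(x)\le h_b(\tau)+\mu(x-\tau)-2(x-\tau)^2$,

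$$\min_jH(V_j|S_j)\le\tfrac14\sum_{j,s}h_b(\pi_{js})\le h_b(\tau)-\tfrac12|\pi-\pi^0|^2.$$

Also $\mathbb E(-1)^Z=b_1b_2$ and $|b_1b_2|\le|\pi-\pi^0|^2$. By (3),

$$H(Z|Y)\ge h_b(\delta)-(\log2-H(Z))\ge h_b(\delta)-|\pi-\pi^0|^4.$$

Therefore

$$\Gamma^0(\pi)\le\Gamma^0(\pi^0)-\tfrac14|\pi-\pi^0|^2.\tag{21}$$

### A. A total cost constraint

**Theorem 5.** Assume (11). Let $\mathsf W$ be any binary MAC-DSTx whose state pmf, transition probabilities and cost functions are sufficiently close to those of $\mathsf W^0$. Then there is a binary test channel $\pi$, with costs $\boldsymbol\tau^*$ satisfying $\tau_1^*+\tau_2^*=2\tau$, such that

$$\bigcup_{\tau_1+\tau_2\le2\tau}\mathbb C(\tau_1,\tau_2)=\mathbb C(\boldsymbol\tau^*)=\beta_f(\boldsymbol\tau^*)=\triangle(\Gamma(\pi)).$$

If $\mathsf W$ is invariant under exchanging the users, this region also equals $\mathbb C(\tau,\tau)$.

*Proof.* Let $\pi$ maximize $\Gamma$ over $\mathcal B$ subject to $\tau_1(\pi)+\tau_2(\pi)\le2\tau$. As $\mathsf W\to\mathsf W^0$, the function $\Gamma$ tends uniformly to $\Gamma^0$. There are feasible points tending to $\pi^0$, and every limit of feasible points is feasible for $\mathsf W^0$. By (21), $\pi\to\pi^0$. In particular, $\pi$ is eventually interior to $\mathcal B$.

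Write the problem as maximizing $r$ subject to the cost constraint and $r\le H(V_j|S_j)-H(Z|Y)$ for $j=1,2$. Decreasing all entries of $\pi$, and decreasing $r$ fast enough, relaxes all three constraints strictly to first order. The Karush–Kuhn–Tucker conditions therefore hold. They give $\lambda_1,\lambda_2,\nu\ge0$ with $\lambda_1+\lambda_2=1$ and

$$\nabla\Gamma_\lambda(\pi)=\nu\nabla(\tau_1+\tau_2),\qquad\Gamma_\lambda(\pi)=\Gamma(\pi),\qquad\nu\big(\tau_1(\pi)+\tau_2(\pi)-2\tau\big)=0.$$

Since $\omega$ tends to a constant, (20) shows that coordinate $(j,s)$ of the first equation reads

$$\lambda_j\mu/2+o(1)=\nu\big(1/2+o(1)\big).$$

Hence $\lambda_j\to1/2$ and $\nu\to\mu/2>0$. The cost constraint is therefore active, and Theorem 4 applies with $\lambda_0=1/3$. Its bound becomes

$$\tfrac1nD(P_{Y^n}\|Q_Y^n)\le\Gamma(\pi)+\nu(\bar\tau_1+\bar\tau_2-2\tau).$$

Lemma 3 gives the converse and Theorem 1(a) gives achievability. For the last assertion, time share between this test channel and its mirror image. ∎

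### B. Individual cost constraints and random perturbations

We now perturb only the transition probabilities, as in [1, Example 2]. Keep independent uniform states and Hamming costs, and let

$$\Pr(Y\ne Z\,|\,T=t)=\delta+e(t).$$

With $Q^0$ as in Section V, define the nonzero linear forms

$$m_1(e)=\sum_t(-1)^{v_1}Q^0(t_2)\,e(t),\qquad m_2(e)=\sum_t(-1)^{v_2}Q^0(t_1)\,e(t).$$

**Theorem 6.** Assume (11) with $\delta>0$, and let $\theta>0$. If $\|e\|_\infty$ is positive and sufficiently small, and $\min_j|m_j(e)|\ge\theta\|e\|_\infty$, then

$$\mathbb C(\tau,\tau)=\beta_f(\tau,\tau).$$

This region is attained by a single binary test channel in which both auxiliaries are non-uniform. Consequently, if the sixteen values $e(t)$ are independent and uniform on $[-\sigma,\sigma]$, then $\mathbb C(\tau,\tau)=\beta_f(\tau,\tau)$ with probability tending to one as $\sigma\to0$.

*Proof.* Put $\bar e=\|e\|_\infty$. Implied constants depend only on $\delta$ and $\tau$. Let $\pi$ maximize $\Gamma$ over $\mathcal B$ subject to $\tau_j(\pi)\le\tau$ for both $j$.

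The difference $\Gamma-\Gamma^0$ is smooth on $\mathcal B$ with gradient $O(\bar e)$. Since $\pi^0$ is feasible, (21) gives $|\pi-\pi^0|=O(\bar e)$. As before, there are non-negative multipliers with $\lambda_1+\lambda_2=1$ and

$$\nabla\Gamma_\lambda(\pi)=\sum_j\nu_j\nabla\tau_j,\qquad\Gamma_\lambda(\pi)=\Gamma(\pi),\qquad\nu_j(\tau_j(\pi)-\tau)=0.$$

It remains to bound the weights from below. Vary $b_1$ while holding $\pi_{10}+\pi_{11}$ fixed. The costs do not change, and $\partial Q_1(v|s)/\partial b_1=(-1)^v/2$. Stationarity therefore reads

$$\lambda_1\big[h_b'(\pi_{11})-h_b'(\pi_{10})\big]=-\sum_t(-1)^{v_1}Q_{T_2}(t_2)\,\omega(t).\tag{22}$$

Put $\ell=\log\frac{1-\delta}\delta$. The definition of $\omega$ gives $\omega(t)=\omega_0(z)-\ell e(t)+O(\bar e^2)$, where

$$\omega_0(z):=(1-\delta)\log Q_{Z|Y}(z|z)+\delta\log Q_{Z|Y}(z|z\oplus1)=-h_b(\delta)+O(\bar e).$$

The contribution of $\omega_0$ to the sum in (22) is $2b_2(\omega_0(0)-\omega_0(1))=O(\bar e^2)$. The right side of (22) is thus $\ell m_1(e)+O(\bar e^2)$. For small $\bar e$, its magnitude is at least $\ell\theta\bar e/2$.

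The bracket on the left of (22) is $O(\bar e)$. Hence $\lambda_1$ is at least a positive constant times $\theta$, and $b_1\ne0$. The same holds for user 2. Since $\mathbb E(-1)^{V_j}=b_j$, both auxiliaries are non-uniform. Theorem 4, Lemma 3 and Theorem 1(a) now give $\mathbb C(\tau,\tau)=\beta_f(\tau,\tau)=\triangle(\Gamma(\pi))$.

For the random perturbation, the probability that $\min_j|m_j(e)|\ge\theta\|e\|_\infty$ does not depend on $\sigma$. It tends to one as $\theta\to0$. ∎

**Remark 2.** The proof of Lemma 3 allows each encoder to depend on both messages. So in Theorems 2, 3, 5 and 6, the sum rate bounds remain valid when the transmitters share their messages but not their states.

## VII. Concluding Remarks

For the channels and costs treated here, the enlarged bins of nested coset codes cost nothing that any other code could recover. Expression (1) is then the sum capacity.

Two questions remain open. We do not know the capacity region of Example 1 for $\tau>1/12$, and we do not claim that $1/12$ is the true threshold. For unbalanced costs, Remark 1 shows that coset codes alone can fall short. We do not know whether the combination of structured and unstructured codes in [1] is optimal there.

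## Appendix A: Tolerance of Skew at Low Costs

Drop the user index, fix $\gamma<1$, and put $\hat V=\hat v(S)$. Suppose (5) fails for pmfs $P$ along a sequence $\mu\to\infty$. Define

$$u=P_V-Q_V,\qquad\hat u=P_{\hat V}-Q_{\hat V},\qquad D_0=D(P_{S|V}\|Q_{S|V}|P_V).$$

The pmf $Q_V$ tends to the fixed positive pmf $Q_{\hat V}$, and

$$\sigma:=\max_vQ(\hat V\ne v|V=v)\to0.$$

The failure of (5) implies $u\ne0$. By (3), it also implies $D_0=O(\|u\|^2)$.

For $v'\ne v$, let $x=P(\hat V=v'|V=v)$ and $x_0=Q(\hat V=v'|V=v)\le\sigma$. The binary divergence $d(x\|x_0)$ has second derivative at least $1/x$ in $x$. Taylor's formula gives

$$d(x\|x_0)\ge\psi(\sigma)(x-x_0)^2,\qquad\psi(\sigma):=\int_0^1\frac{1-y}{\sigma+y}\,dy\to\infty.$$

(If $x_0=0$, then $x=0$.) By data processing, $P_V(v)\,d(x\|x_0)\le D_0$. Hence

$$P_V(v)\,|x-x_0|\le\sqrt{D_0/\psi(\sigma)}=o(\|u\|).$$

It follows that

$$\hat u=\sum_vP_V(v)\big(P_{\hat V|V=v}-Q_{\hat V|V=v}\big)+\sum_vu(v)\,Q_{\hat V|V=v}=u+o(\|u\|).$$

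Let $\phi(x)=(1+x)\log(1+x)-x$. For any positive pmf $R$,

$$D(R+u\|R)=\sum_vR(v)\,\phi\big(u(v)/R(v)\big).\tag{23}$$

The function $\phi(x)/x^2$ extends continuously to $[-1,\infty)$. Uniform continuity on compact sets therefore gives

$$D(P_{\hat V}\|Q_{\hat V})=D(P_V\|Q_V)+o(\|u\|^2)=(1+o(1))\,D(P_V\|Q_V),$$

where the last step uses (3). This contradicts $D(P_{\hat V}\|Q_{\hat V})\le D(P_S\|Q_S)<\gamma D(P_V\|Q_V)$. ∎

## Appendix B: Condition (5) for Example 1

Put $r=(1-2\tau)/(1+2\tau)\in[5/7,1)$. Then $Q_V(1)=1/(1+r)$ and the skew is $1-r$. Write $P_V(1)=(1+u)/(1+r)$ with $u\in[-1,r]$. Then $R_S(1)=(1+u)/2$. By (9), the right side of (5) is at least

$$-\log\frac{1+\sqrt{1-u^2}}2=\sum_{k\ge1}\binom{2k}k\frac{u^{2k}}{2k\,4^k}\ge\frac{u^2}4+\frac{3u^4}{32}+\frac{5u^6}{96}.\tag{24}$$

By (23), the left side of (5) equals $2\tau[\phi(u)+r\phi(-u/r)]$. We use

$$\phi(x)\le\frac{x^2}2-\frac{x^3}6+\begin{cases}x^4/12,&x\ge0,\\ x^4/3,&-1\le x\le0.\end{cases}$$

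The first case is Taylor's theorem. The second follows from the series $\phi(x)=\sum_{k\ge2}|x|^k/(k(k-1))$, valid for $-1\le x\le0$.

Since $2\tau\le1/6$ and $1/r\le7/5$, the left side of (5) is at most

$$\frac16\Big(\frac65u^2+\frac4{25}|u|^3+u^4\Big)\le\frac{16}{75}u^2+\frac9{50}u^4,$$

where we used $2|u|^3\le u^2+u^4$. Subtracting this from the right side of (24) leaves

$$u^2\Big(\frac{11}{300}-\frac{69}{800}u^2+\frac5{96}u^4\Big).$$

This is non-negative, because $(69/800)^2<0.0075<4\cdot\frac{11}{300}\cdot\frac5{96}$. ∎

## Appendix C: Proof of Lemma 4

We treat both parts together. In part (b), read $T$, $Z$ and $Q$ as $T_1$, $V_1$ and $Q(\cdot|K=k)$, and write $S$ for $S_1$. The letter $M$ denotes constants that depend only on $\tau,\delta,\delta_1,\delta_2$. For small $\epsilon$, every entry of $Q_T$ is at least $1/M$.

Given $P$, let $z_0$ be a most likely value of $Z$, and put

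$$p=P(Z\ne z_0)\le\tfrac12,\qquad d=\|P_{T|z_0}-Q_{T|z_0}\|\le2.$$

For any observation $E$, the definition of $\Lambda_E$ gives

$$\Lambda_E(P)=I_P(Z;E)-D(P_{E|Z}\|Q_{E|Z}|P_Z),\tag{25}$$

$$\Lambda_E(P)=\mathbb E_P\log\frac{Q(E|Z)}{Q(E|z_0)}-D(P_E\|Q_{E|z_0}).\tag{26}$$

Let $I_\alpha(p)=h_b(p*\alpha)-h_b(\alpha)$. For $\alpha<\alpha'\le1/2$, the difference $I_\alpha-I_{\alpha'}$ is concave, since the second channel is a degraded version of the first. Its values at $0$ and $1/2$ give

$$I_\alpha(p)-I_{\alpha'}(p)\ge2p\,\big(h_b(\alpha')-h_b(\alpha)\big).\tag{27}$$

*1) Lower bounds.* By (3), $D(P_{T|Z}\|Q_{T|Z}|P_Z)\le M(p+d^2)$. Given $Z$, the observations $F$ and $F'$ reveal $T$ with probability at most $2\eta$ and $\zeta$, and otherwise do not depend on $T$. So (25) gives

$$\Lambda_F\ge I_{\delta_1}(p)-M\eta(p+d^2),\qquad\Lambda_{F'}\ge I_{\delta_2}(p)-M\zeta(p+d^2).\tag{28}$$

Given $Z$, the numbers $W(1|t)$ lie in an interval of length $2\epsilon$. Thus $Y$ can be generated by consulting $T$ with probability at most $2\epsilon$. Moreover, both crossover probabilities of $P_{Y|Z}$ are at most $\delta+\epsilon$. So $P_{Y|Z}$ can be degraded to the symmetric channel with that crossover probability. Hence

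$$\Lambda_Y\ge I_{\delta+\epsilon}(p)-M\epsilon(p+d^2).\tag{29}$$

*2) Upper bounds for $J$ and $F'$.* Suppose an observation $E$ satisfies

$$\max_t\mathbb E\Big[\Big|\log\frac{Q(E|Z=0)}{Q(E|Z=1)}\Big|\ \Big|\ T=t\Big]\le M\sigma,\qquad\|P_{E|z_0}-Q_{E|z_0}\|\ge\sigma d.\tag{30}$$

Since $\|P_E-P_{E|z_0}\|\le2p$, equations (26) and (3) give

$$\Lambda_E\le M\sigma p-\tfrac12(\sigma d-2p)_+^2\le(M+4)\sigma p-\tfrac12\sigma^2d^2.$$

The observation $B'$ satisfies (30) with $\sigma=\zeta$, since it reveals $S$ with probability $\zeta$ and is otherwise erased.

The observation $G$ satisfies (30) with $\sigma=\eta$. For the first condition, write

$$\log\frac{Q(G|Z=0)}{Q(G|Z=1)}=\log\frac{Q(Z=0|G)}{Q(Z=1|G)}+\log\frac{Q_Z(1)}{Q_Z(0)}.$$

The last term has magnitude at most $\eta$ for small $\epsilon$. The first term on the right vanishes when $A=0$. It is bounded when $A=1$, by (13) and $\eta\le a_k\le2\eta$. For the second condition, note that given $Z$, the observation $G$ determines $T$ whenever $A=1$. That event has probability at least $\eta$ for every $t$.

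By subadditivity of entropy, $\Lambda_J\le I_{\delta_1}(p)+\Lambda_G$ and $\Lambda_{F'}\le I_{\delta_2}(p)+\Lambda_{B'}$. Therefore

$$\Lambda_J\le I_{\delta_1}(p)+M\eta p-\tfrac12\eta^2d^2,\qquad\Lambda_{F'}\le I_{\delta_2}(p)+M\zeta p-\tfrac12\zeta^2d^2.\tag{31}$$

*3) An upper bound for $S$.* Put $g=-\log(1-\tau)-h_b(\delta_2)>0$ and $\mu=\log\frac{1-\tau}\tau$. We show that there is $c_0>0$, depending only on $\tau$ and $\delta_2$, such that for small $\epsilon$,

$$\Lambda_S\le I_{\delta_2}(p)-c_0(p+d^2).\tag{32}$$

Suppose first that $p\le\tau$. By concavity,

$$I_{\delta_2}(p)\ge\frac p\tau\big(h_b(\tau)-h_b(\delta_2)\big)=p\Big(\mu+\frac g\tau\Big)\ge p(\mu+2g).$$

For small $\epsilon$, (26) gives $\Lambda_S\le p(\mu+g)-\frac12(d-2p)_+^2$. Since $d^2\le(d-2p)_+^2+8p$, inequality (32) follows.

Suppose next that $p\ge\tau$. Then $0\le h_b'(p)\le\mu$, so $H_P(S)\le h_b(p)+\mu P(S\ne Z)$. With the reference $Q^0$ we would therefore have

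$$\Lambda_S=H_P(S)+\log(1-\tau)-\mu P(S\ne Z)\le h_b(p)+\log(1-\tau)\le I_{\delta_2}(p)-g.$$

For small $\epsilon$, the actual reference changes $\Lambda_S$ by at most $g/2$, uniformly in $P$. Since $p+d^2\le5$, inequality (32) follows again.

*4) Bounds on the divergences.* We have $D_{F''}(P)=\zeta D(P_{O'S}\|Q_{O'S})$ and $\|P_{O'S}-Q_{O'S}\|\ge(1-2\delta_2)\|P-Q_T\|$. By (3) and data processing,

$$\frac\zeta M\,D(P\|Q_T)\le D_{F''}(P)\le\zeta D(P\|Q_T).\tag{33}$$

Let $P'=P_ZQ_{S|Z}$, so that $\|P-P'\|=\sqrt{\xi(P)}$. The two rows of $Q_{S|Z}$ stay a fixed distance apart, because $\tau<1/2$. Hence

$$\|P'-Q_T\|=\|P_Z-Q_Z\|\le M\|P_S'-Q_S\|\le M\big(\|P_S-Q_S\|+\sqrt{\xi(P)}\big).$$

By (3) again,

$$D(P\|Q_T)\le M\big(D_S(P)+\xi(P)\big).\tag{34}$$

*5) Choice of the parameters.* Let $M$ now exceed all the constants above, and put $c_1=c_0/8$. Note that $\xi(P)\le(d+2p)^2\le4(p+d^2)$.

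First choose $\zeta$ with

$$M\zeta\le\min\big\{1,\ c_0/2,\ \lambda_0c_1/2,\ h_b(\delta_2)-h_b(\delta_1)\big\}.$$

Then (28) and (32) give the second inequality in (14). Also, (33) and (34) give the second inequality in (15).

Next choose $\eta$ with

$$M\eta\le\min\big\{\zeta^2/2,\ h_b(\delta_2)-h_b(\delta_1),\ h_b(\delta_1)-h_b(\delta)\big\}.$$

Then (27), (28) and (31) give the first inequality in (14). Also, (33) gives the first inequality in (15).

Finally, (27), (29) and (31) give

$$\Lambda_Y-\Lambda_J\ge p\big[2h_b(\delta_1)-2h_b(\delta+\epsilon)-M\eta-M\epsilon\big]+d^2\big[\tfrac12\eta^2-M\epsilon\big].$$

Both brackets are positive for small $\epsilon$. This proves part (a). ∎
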